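\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ub}{\bar u}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}
\title{Scale invariance and power-law tails in the Mirlin--Evers kinetic
equation: a proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The kinetic equation proposed by Mirlin and Evers for the inverse
participation ratios $P_q$ of critical random banded matrices at strong
coupling is analyzed rigorously. For all $q>1/2$, $q\ne1$, the distribution
of $P_q/P_q^{\rm typ}$ is shown to converge at large scales, and the typical
exponent is determined. For $q>1$ the limiting density has a power-law tail
with the predicted index, and with an extra logarithm above the freezing
point $q_c$. An entropy inequality replaces the theory of extremes of
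branching random walks. The results concern the kinetic equation; its
derivation from the matrix ensemble is not justified here.
\end{abstract}
\maketitle

\section{Introduction}
\label{s1}

Eigenfunctions at an Anderson transition are expected to be multifractal:
their inverse participation ratios (IPR) $P_q=\sum_i|\psi_i|^{2q}$ scale with
anomalous powers of the system size. Mirlin and Evers \cite{ME} asked how
$P_q$ fluctuates. Their central result is that $P_q$, divided by its typical
value, has a size-independent distribution with a tail $z^{-1-x_q}$, where
\begin{equation}
x_q\tau(q)=\tilde\tau(qx_q).
\label{rel}
\end{equation}
Here $\tau$ and $\tilde\tau$ are the exponents of the typical and of the
average IPR. They agree up to a point $q_c$, beyond which $\tau$ is linear.

These statements are derived in Ref.~\cite{ME}, on both sides of $q_c$, from a
kinetic equation. That equation results from applying Levitov's
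renormalization group \cite{Lev} to the critical power-law random banded
matrices \cite{PRBM} with a small bandwidth $b$. The derivation inserts a
scaling Ansatz, and the approach to it is checked numerically. The theorem
proved below is the full statement for this equation, including convergence.
The passage from matrices to the equation, like the $\sigma$-model treatment
of large $b$, is a physical approximation in Ref.~\cite{ME}, and we prove
nothing about either.

Let us recall what is known rigorously. Fyodorov, Kupiainen and Webb
\cite{FKW} studied a discrete form of the recursion and proved convergence in
its low-$q$ phase. The continuous equation is that of a homogeneous
fragmentation, whose traveling waves were studied in Ref.~\cite{BHK}. The
shortest route to the whole theorem that we know in the literature therefore
uses branching random walks. For $q<q_c$ martingale convergence suffices
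\cite{BL,BHK}. At $q=q_c$ one needs the Seneta--Heyde norming of A\"{\i}d\'ekon
and Shi \cite{AS}, which was simplified in Ref.~\cite{BM} and extended to
fragmentations in Ref.~\cite{KM}. For $q>q_c$ one needs Madaule's theorem on
the walk seen from its tip \cite{Mad}, which builds on the convergence in law
of the extreme position \cite{Aid}. References~\cite{BBM,BKM} carry out these
two steps for kinetic equations with a finite collision rate. The tails
require further theorems on smoothing transforms \cite{tails}.

For $q\ge q_c$ this route locates the typical value up to a constant factor,
by estimates on random walks near a barrier. The analytic proof of
Ref.~\cite{NRR} for the Fisher--KPP equation also locates the front precisely.
Our observation is that the exponential rate is enough. An entropy inequality
(Lemma~\ref{ent}) converts it into the statement that the profile becomes
stationary. A single identity for the moments then gives the tails in all
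regimes and leads to uniqueness of the profile. No branching process, barrier
estimate or renewal theorem enters, and only textbook results are quoted.

Several ingredients have classical models. The traveling-wave picture is due
to Derrida and Spohn \cite{DS} and was applied to the IPR in Ref.~\cite{MG}.
Lemma~\ref{ent} is a nonlinear, nonlocal relative of Hamilton's estimate for
the heat equation \cite{Ham}; see Ref.~\cite{Cao} for differential Harnack
estimates for Fisher's equation. Subsolutions built from exponentials are
standard in KPP theory. Deducing tightness from monotonicity in time is an
idea of Dekking and Host \cite{DH}. Proving uniqueness of a wave from the pole
of its transform follows Refs.~\cite{DK,CC}.

Section~\ref{s2} states the theorem and shows that every limit point of the
rescaled distribution is stationary. Section~\ref{s3} analyzes the stationary
distributions and completes the proof. Conclusions are collected in
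Sec.~\ref{s4}.

\section{Evolution of the IPR distribution}
\label{s2}

\subsection{Setting and statement of the results}

Let $r\ge1$ be the length scale, $t=2b\ln r$, and $\ub=1-u$. With
$u=\cos^2\theta$, Eq.~(44) of Ref.~\cite{ME} has the weak form
\begin{equation}
\frac{d}{dt}\av{g(P_q)}=\int_0^1
\big\langle g(u^qP_q^{(1)}+\ub^qP_q^{(2)})-g(P_q)\big\rangle\,d\nu,
\qquad d\nu=\frac{du}{2\pi(u\ub)^{3/2}},
\label{kin}
\end{equation}
where $P_q^{(1)},P_q^{(2)}$ are independent copies of $P_q$. A {\em solution}
is a family of distributions on $[0,\infty)$, with locally bounded mean and
with $P_q=1$ at $t=0$, which satisfies the time-integrated form of
(\ref{kin}) for all decaying exponentials $g$. As in Ref.~\cite{ME}, we need
$q>1/2$ for the integral to converge. For $q=1$ one has $P_q\equiv1$.

For $\operatorname{Re}z>1/2$ define the beta integral
\begin{equation}
T(z)=\int_0^1(1-u^z-\ub^z)\,d\nu
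=\frac{2}{\sqrt\pi}\frac{\Gamma(z-1/2)}{\Gamma(z-1)},
\qquad c(z)=\frac{T(z)}{z}.
\end{equation}
On the real axis $(z^2c')'=zT''<0$. Also $c(1)=c(\infty)=0$ and
$c(2)=c(3)=1/2$. Hence $c$ increases strictly up to a point $q_c\in(2,3)$ and
then decreases strictly; numerically $q_c\simeq2.4056$. We put
\begin{equation}
p=q_c,\qquad \gamma=c(\min\{q,p\}),\qquad
\tilde\tau(q)=2bT(q),\qquad \tau(q)=2bq\gamma .
\end{equation}
Thus $\tau(q)=\tilde\tau(q)$ for $q\le q_c$, and
$\tau(q)=q\tilde\tau(q_c)/q_c$ for $q\ge q_c$.

\begin{theorem}
Let $b>0$, $q>1/2$, $q\ne1$. Equation (\ref{kin}) has a unique solution, and
$\av{P_q}=r^{-\tilde\tau(q)}$. Let $P_q^{\rm typ}$ denote either a median of
$P_q$ or $\exp\av{\ln P_q}$. Then, as $r\to\infty$:
\begin{enumerate}
\item[(i)] $P_q/P_q^{\rm typ}$ converges in distribution. The limit has a
density ${\cal P}$ on $(0,\infty)$.
\item[(ii)] $P_q^{\rm typ}=r^{-\tau(q)+o(1)}$. The product
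$r^{\tau(q)}P_q^{\rm typ}$ tends to a positive constant if $q<q_c$, and to
zero if $q\ge q_c$.
\item[(iii)] If $q<1$, all positive moments of the limit are finite. If
$q>1$, there is $C_q>0$ such that, as $z\to\infty$,
\begin{equation}
{\cal P}(z)\sim C_q\,z^{-1-x_q}\times
\begin{cases}1,&1<q\le q_c,\\ \ln z,&q>q_c.\end{cases}
\end{equation}
The index obeys (\ref{rel}). It is the unique root $x_q>1$ of that equation
for $1<q<q_c$, and it equals $q_c/q$ for $q\ge q_c$.
\end{enumerate}
\end{theorem}

All exponents are those of Ref.~\cite{ME}. Parts (ii) and (iii) show that the
pure power laws written there for $q>q_c$ need subleading corrections.

Below, $C$ denotes positive constants that may depend on $q$ and may change
from line to line.

\subsection{Laplace transform and the maximum principle}

The {\em profile} of a random variable $Y\ge0$ is the nondecreasing function
$V(s)=1-\av{e^{-(sY)^q}}$, $s>0$. With $D=s\partial_s$,
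\begin{equation}
|D^kV|\le C_kV,\qquad V(s)\le\min\{1,s^a\av{Y^a}\}\quad(0<a\le q),
\label{apr}
\end{equation}
because the same bounds hold before averaging. Let $v(t,\cdot)$ be the
profile of $P_q^{1/q}$. Equation (\ref{kin}) becomes
\begin{equation}
\partial_tv=Q(v)\equiv Av-B(v,v),\qquad v(0,s)=1-e^{-s^q},
\label{kpp}
\end{equation}
where
\[
Af(s)=\int_0^1[f(us)+f(\ub s)-f(s)]\,d\nu,\qquad
B(f,g)(s)=\int_0^1f(us)g(\ub s)\,d\nu .
\]
These operators commute with dilations of $s$, the form $B$ is symmetric, and
$As^z=-T(z)s^z$. The symmetry $u\leftrightarrow\ub$ gives
\begin{equation}
Q(V)(s)=2\int_0^{1/2}
\big\{V(us)[1-V(\ub s)]-[V(s)-V(\ub s)]\big\}\,d\nu .
\label{half}
\end{equation}
For a profile, $0\le V(s)-V(\ub s)\le CuV(s)$ in this integral. By dominated
convergence, $Q(V)$ and $DV$ therefore pass to the limit whenever the
variables converge in distribution with a bounded moment of some order
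$a\in(1/2,q]$.

This proves existence. Restrict $\nu$ to $[1/n,1-1/n]$. The rate is then
finite, and iteration solves (\ref{kin}), with mean at most $e^{|T(q)|t}$. The
profiles are locally equicontinuous in $(t,s)$ by (\ref{apr}) and
(\ref{half}), and any subsequential limit is a solution.

For every solution, dividing (\ref{kpp}) by $s^q$ and letting $s\to0$ gives
$\av{P_q}=e^{-T(q)t}$. In particular $v>0$. The operators $A$ and $B$ preserve
the class of functions $f(t,s)$ for which all $D^kf$ are continuous and
$O(s^q)$ on bounded sets. So $\partial_tv$ belongs to this class along with
$v$, and (\ref{kpp}) can be differentiated in $t$ and $s$. Both $\partial_tv$
and $Dv$ then solve $\partial_tf=L_vf$, where
\begin{equation}
L_gf=Af-2B(g,f)
=\int_0^1\big\{[1-g(\ub s)]f(us)+[1-g(us)]f(\ub s)-f(s)\big\}\,d\nu .
\label{lin}
\end{equation}

\begin{lemma}
\label{max}
Let $f,g$ be continuous for $t\ge0$, $s>0$, locally Lipschitz in $s$, and
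$O(s^a)$ on bounded sets for some $a>1/2$. Let $0\le g\le1$. If
$f(0,\cdot)\le0$, and $\partial_tf\le L_gf$ wherever $f>0$, then $f\le0$.
\end{lemma}

{\em Proof.} Take $a'\in(1/2,a)$ and $\chi=s^{a'}e^{[1-T(a')]t}$. Then
$\partial_t\chi=A\chi+\chi>L_g\chi$. Suppose that $f$ is positive somewhere in
$[0,t_0]\times(0,s_0]$. Then $f/\chi$ attains a maximum $m>0$ on this set, at
a positive time. Since (\ref{lin}) involves only arguments up to $s$, at that
point $\partial_tf\ge m\partial_t\chi>mL_g\chi\ge L_gf$. This is a
contradiction. $\square$

Since $Q(w)-Q(v)=L_{(v+w)/2}(w-v)$, the solution is unique. We need two more
consequences of the lemma. The first is
\begin{equation}
\partial_tv+c(q)Dv\le0 .
\label{mono}
\end{equation}
Indeed, the left side solves $\partial_tf=L_vf$. At $t=0$ it equals
$e^{-s^q}\int(1+y-e^y)\,d\nu\le0$, where $y=s^q(1-u^q-\ub^q)$.

The second is a lower bound. Let $1/2<a'<a<p$ and $\mu=\min\{2,p/a\}$. Then
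$a\mu>1$ and $T(a\mu)>\mu T(a)$, so we can choose $K\ge1$ with
$K[T(a\mu)-\mu T(a)]\ge\int(u\ub)^{a\mu/2}d\nu$. For $\epsilon\ge0$ set
\[
x=s^ae^{-T(a)t},\qquad w_0=x-Kx^\mu-\epsilon s^{a'}e^{-T(a')t},\qquad
w=\max\{w_0,0\}.
\]
The function $x-Kx^\mu$ has a maximum $m_*\in(0,1/2]$, attained at some
$x_*<1$. Hence $w\le\min\{1,x\}\le x^{\mu/2}$. Wherever $w>0$,
\[
\partial_tw=Aw_0-K[T(a\mu)-\mu T(a)]x^\mu\le Aw-B(w,w)=Q(w).
\]
Lemma~\ref{max} now shows that, for any constant $\Lambda>0$,
\begin{equation}
w(0,s)\le v(0,\Lambda s)\ \text{ for all }s
\quad\Longrightarrow\quad
w(t,s)\le v(t,\Lambda s)\ \text{ for all }t,s .
\label{sub}
\end{equation}

Finally, write $\widehat f(z)=\int_0^\infty f(s)s^{-z-1}ds$. If $V$ is the
profile of $Y$, $1/2<z<q$ and $\av{Y^z}<\infty$, then
\begin{equation}
\widehat V(z)=z^{-1}\Gamma(1-z/q)\av{Y^z},\qquad
\widehat{DV}=z\widehat V,\qquad \widehat{AV}=-T(z)\widehat V .
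\label{mel}
\end{equation}
To justify the last formula, note that for $u\le1/2$ the integrand of $AV$ is
the difference of the nonnegative functions $V(us)$ and $V(s)-V(\ub s)$. Their
transforms, $u^z\widehat V$ and $(1-\ub^z)\widehat V$, are $\nu$-integrable
there.

In each regime we now choose a scale $\lambda(t)$ and set
\[
Y_t=P_q^{1/q}/\lambda(t),\qquad V_t(s)=v(t,s/\lambda(t)),\qquad
d=\partial_tv+\gamma Dv .
\]
Then $V_t$ is the profile of $Y_t$, and
$Q(V_t)+\gamma DV_t=d(t,s/\lambda)$. We shall prove that
\begin{equation}
\lambda(t)=e^{-\gamma t+o(t)},\qquad \inf_tV_t(1)>0,\qquad
\sup_t\av{Y_t^{a}}<\infty\ \text{ for some }a\in(1/2,q),
\label{tight}
\end{equation}
and that the profile $V$ of every limit point of $Y_t$, as $t\to\infty$, is
stationary:
\begin{equation}
Q(V)+\gamma DV=0 .
\label{stat}
\end{equation}

\subsection{Regime $q<q_c$}

Take $\lambda=e^{-\gamma t}$, so that $\av{Y_t^q}=1$. Since
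$x-Kx^\mu\le1-e^{-x}$, we may use (\ref{sub}) with $a=q$, $\epsilon=0$,
$\Lambda=1$. This gives
\begin{equation}
s^q-Ks^{q\mu}\le V_t(s)\le s^q ,
\label{low}
\end{equation}
and (\ref{tight}) follows. By (\ref{mono}),
$\partial_tV_t=Q(V_t)+\gamma DV_t\le0$. So $V_t$ decreases to a limit $V$, and
$Y_t$ converges in distribution. The derivative $\partial_tV_t$ tends to
$Q(V)+\gamma DV$, which must vanish because $V_t$ is bounded.

\subsection{Regime $q\ge q_c$}

Now $\gamma=c(p)$. Fix $\lambda(t)$ by the condition $\av{Y_t^{2/3}}=1$.

{\em Tightness.} By (\ref{apr}), $V_t\le\min\{1,s^{2/3}\}$. By (\ref{mono}),
$Q(V_t)\le0$. Hence
\[
AV_t\le B(V_t,V_t)\le C\min\{s^{2/3},s^{4/3}\}.
\]
Take the transform (\ref{mel}) at $z=3/4$. Since $T(3/4)<0$, we obtain
$\av{Y_t^{3/4}}\le C$. Thus the family $Y_t$ is tight, every limit point has
$\av{Y^{2/3}}=1$, and consequently $\inf_tV_t(1)>0$.

{\em Exponential rate.} The function $h=(se^{-\gamma t})^p$ solves
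$\partial_th=Ah$, and $1-e^{-s^q}\le s^p$. Lemma~\ref{max} with $g=0$ gives
\begin{equation}
v\le h .
\label{up}
\end{equation}
At $s=1/\lambda$ this yields $\lambda\le Ce^{-\gamma t}$.

For the opposite bound, fix $\delta>0$. Since $c'(p)=0$, we can choose
$a'<a<p$ so close to $p$ that $a'[c(a)-c(a')]<\delta(a-a')$. The hypothesis of
(\ref{sub}) holds with $\epsilon=\Lambda^{a'-a}$. Indeed, $w(0,s)=0$ for
$s\le1/\Lambda$, while $v(0,\Lambda s)>1/2$ for larger $s$. For a given $t$,
take $\Lambda=e^{\delta t}$ and $s=x_*^{1/a}e^{c(a)t}\le e^{\gamma t}$. Then
\[
\big[\lambda(t)e^{(\gamma+\delta)t}\big]^{2/3}\ge v(t,\Lambda s)
\ge m_*-e^{\{a'[c(a)-c(a')]-\delta(a-a')\}t}\longrightarrow m_*>0 .
\]
As $\delta$ is arbitrary, (\ref{tight}) is proved.

{\em Stationarity.} The following inequality is the main step of the paper.

\begin{lemma}
\label{ent}
Let $q\ge p$, $\ell=\ln(h/v)$ and $H=v(\ell+p)$. For each $\epsilon>0$ there
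is $C_\epsilon$ such that, for all $t,s>0$,
\begin{equation}
|d|\le\epsilon v+C_\epsilon H/t .
\label{harnack}
\end{equation}
\end{lemma}

{\em Proof.} By (\ref{up}), $\ell\ge0$ and $0\le H\le(1+p)h$. At a point
$(t,s)$ write $B=B(v,v)$ and define
\[
\rho(u)=\frac{v(us)}{u^pv(s)}=e^{\ell(s)-\ell(us)},\qquad
{\cal E}=2\int_0^1u^p(\rho\ln\rho-\rho+1)\,d\nu\ge0 .
\]
The entropy ${\cal E}$ measures how far $v$ is from a multiple of $s^p$. We
show that it is produced by $H$, and that together with $B$ it controls $d$.

From (\ref{kpp}) and the definition of $T$,
\begin{equation}
(\partial_t-L_v)v=B,\qquad
\partial_tv+T(p)v=2v\int_0^1u^p(\rho-1)\,d\nu-B .
\label{e1}
\end{equation}
From the definition of $H$ and (\ref{lin}),
\begin{align*}
\partial_tH&=(\ell+p)\partial_tv-[\partial_tv+T(p)v],\\
L_vH&=(\ell+p)L_vv-2\int_0^1[1-v(\ub s)]\,v(us)\ln\rho(u)\,d\nu .
\end{align*}
Subtracting and using (\ref{e1}), we find
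\[
(\partial_t-L_v)H=v{\cal E}+\int_0^1v(us)v(\ub s)
\big[\ell(s)+p+1-\ln\rho(u)-\ln\rho(\ub)\big]\,d\nu .
\]
For $u\le1/2$ we have $\ln\rho(u)\le\ell(s)$. We also have $\rho(\ub)\le2^p$,
because $v$ increases in $s$. The bracket is therefore at least $1$, and the
same holds for $u\ge1/2$ by symmetry. Thus
\begin{equation}
(\partial_t-L_v)H\ge v{\cal E}+B .
\label{e2}
\end{equation}

Next, $Dv=v[p+\rho'(1)]$ and $\gamma p=T(p)$. So (\ref{e1}) gives
\[
d=vS-B,\qquad S=2\int_0^1u^p(\rho-1)\,d\nu+\gamma\rho'(1).
\]
By (\ref{apr}), $\rho'$ and $\rho''$ are bounded on $[1/2,1]$, uniformly in
$(t,s)$, and $\rho(1)=1$. Let $0<\delta<1/4$. The range $\ub<\delta$
contributes at most $C\delta^{1/2}$ to the integral in $S$. Taylor's formula
gives $|\rho'(1)|\le|\rho(u)-1|/\ub+C\ub$, which we average over
$\delta\le\ub\le2\delta$. Hence
\[
|S|\le C\delta^{1/2}+C_\delta\int_0^{1-\delta}u^p|\rho-1|\,d\nu .
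\]
The measure $u^pd\nu$ is finite on $(0,1-\delta)$. For every $\eta>0$ there is
$C_\eta$ with $|\rho-1|\le\eta+C_\eta(\rho\ln\rho-\rho+1)$ for all $\rho\ge0$.
Choosing first $\delta$ and then $\eta$, we get
$|S|\le\epsilon+C_\epsilon{\cal E}$ with $C_\epsilon\ge1$. Therefore
\begin{equation}
|d|\le\epsilon v+C_\epsilon(v{\cal E}+B).
\label{e3}
\end{equation}

Finally, let $f=t(\pm d-\epsilon v)-C_\epsilon H$. Then $f(0,\cdot)\le0$.
Since $(\partial_t-L_v)d=0$, Eqs.~(\ref{e1})--(\ref{e3}) give
\[
(\partial_t-L_v)f\le\pm d-\epsilon v-\epsilon tB-C_\epsilon(v{\cal E}+B)\le0 .
\]
By Lemma~\ref{max}, $f\le0$. $\square$

Fix $s$ and evaluate (\ref{harnack}) at $(t,s/\lambda(t))$. There $\ln h=o(t)$
by (\ref{tight}), so $H\le|\ln h|+1+p=o(t)$. As $\epsilon$ is arbitrary,
$Q(V_t)+\gamma DV_t\to0$. Every limit point thus satisfies (\ref{stat}).

\section{The limiting distribution}
\label{s3}

We now treat both regimes together. First we exclude small values of $Y_t$. By
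(\ref{mono}) and (\ref{apr}), $Q(V_t)\le C$. For $s\ge4$, Eq.~(\ref{half})
then gives $[1-V_t(s)]\,V_t(1)\,\nu([1/s,1/2])\le C$. Consequently, uniformly
in $t$,
\begin{equation}
\Prob(Y_t\le1/s)\le e\,[1-V_t(s)]\le Cs^{-1/2}.
\label{small}
\end{equation}

Let $Y$ be any limit point and $V$ its profile. By (\ref{small}), $Y>0$ almost
surely. Let $Y',Y''$ be independent copies of $Y$, and put
\[
X_u=[(uY')^q+(\ub Y'')^q]^{1/q},\qquad G(y)=\Prob(Y>y),\qquad
G_u(y)=\Prob(X_u>y).
\]
The profile of $X_u$ is $F(V(us),V(\ub s))$, where $F(x,y)=x+y-xy$.

\subsection{Moments and the power-law tail}

Let $M(z)=\av{Y^z}$ and $z_*=\sup\{\sigma>0:M(\sigma)<\infty\}$. Then
$z_*\ge a$, with $a$ as in (\ref{tight}). For $1/2<z<a$, the transform
(\ref{mel}) of (\ref{stat}) reads
\begin{equation}
[T(z)-\gamma z]\,M(z)=R(z)\equiv
\int_0^1\big\langle X_u^z-(uY')^z-(\ub Y'')^z\big\rangle\,d\nu .
\label{mom}
\end{equation}

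The right side is analytic in a wider strip than the left. To see this, fix
$\kappa\in(1/2,a)$ and let $\sigma=\operatorname{Re}z\ge\kappa$ stay bounded.
For $0<x\le y$,
\[
|(x^q+y^q)^{z/q}-x^z-y^z|\le x^\sigma+Cy^\sigma\min\{1,|z|(x/y)^q\}
\le C|z|^{\kappa/q}x^\kappa y^{\sigma-\kappa}.
\]
Take for $x$ and $y$ the smaller and the larger of $uY'$ and $\ub Y''$, with
$u\le1/2$. Then
\[
x^\kappa y^{\sigma-\kappa}\le u^\kappa
\big[(Y')^\kappa(Y'')^{\sigma-\kappa}+(Y'')^\kappa(Y')^{\sigma-\kappa}\big].
\]
This is immediate if $x=uY'$ or $\sigma\ge2\kappa$. In the remaining case use
$x^\kappa y^{\sigma-\kappa}\le y^\kappa x^{\sigma-\kappa}$. Integrating, we
obtain
\begin{equation}
|R(z)|\le C|z|^{\kappa/q}M(\kappa)M(\sigma-\kappa).
\label{Rb}
\end{equation}
So $R$ is analytic for $\kappa<\sigma<z_*+\kappa$, and (\ref{mom}) continues
$M$ meromorphically to this strip.

By Landau's theorem \cite{Wid}, a finite abscissa of convergence of the
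Laplace transform of a positive measure is a singular point of that transform.
Thus $z_*$ is the first real pole of $R/(T-\gamma z)$, or is infinite if there
is none. The real zeros of the denominator are the roots of $c(z)=\gamma$. For
real $z$, the numerator has the sign of $z-q$. If $q$ lies in the strip, then
$R'(q)>0$, since $(x+y)\ln(x+y)>x\ln x+y\ln y$. This leaves four cases.
\begin{itemize}
\item For $q<1$, the only zero is the simple zero $z=q$. It cancels, so
$z_*=\infty$.
\item For $1<q<p$, there are two simple zeros, $q$ and some $q'>p$. The first
cancels, and $z_*=q'$ is a simple pole.
\item For $q=p$, the double zero at $p$ meets a simple zero of $R$. So $z_*=p$
is a simple pole.
\item For $q>p$, we have $R(p)<0$. So $z_*=p$ is a double pole.
\end{itemize}
For $q>1$ set $x_q=z_*/q$. The equation $T(z_*)=\gamma z_*$ is exactly
(\ref{rel}).

Let $q>1$, so that $\gamma>0$. There are no other poles on the line
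$\sigma=z_*$, because for $\xi\ne0$
\[
\operatorname{Re}T(z_*+i\xi)-\gamma z_*
=2\int_0^1u^{z_*}[1-\cos(\xi\ln u)]\,d\nu>0 .
\]
In vertical strips $T(z)=O(|z|^{1/2})$, so $|T(z)-\gamma z|\ge\gamma|z|/2$ for
large $|z|$. Hence a thin strip around $\sigma=z_*$ contains no other pole. By
(\ref{Rb}), $M(z)/z=O(|z|^{\kappa/q-2})$ at infinity in this strip, which is
integrable on vertical lines. Since $M(z)/z=\int_0^\infty G(y)y^{z-1}dy$, we
can apply Mellin inversion and move the contour across $z_*$. The result is
\begin{equation}
G(y)\sim Cy^{-z_*}\quad(1<q\le p),\qquad
G(y)\sim Cy^{-p}\ln y\quad(q>p),\qquad y\to\infty .
\label{tail}
\end{equation}

\subsection{Uniqueness}
\label{uniq}

Let $V_1,V_2$ be profiles of positive variables which solve (\ref{stat}), and
suppose that $V_1/V_2\to1$ as $s\to0$. We claim that $V_1=V_2$. The ratio
also tends to $1$ at infinity. If the claim fails then, after a possible
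exchange of indices, the ratio has a maximum $\theta>1$ at some $s_0$. There
$V_1=\theta V_2$ and $DV_1=\theta DV_2$. For numbers in $(0,1]$ with
$x_1\le\theta x_2$ and $y_1\le\theta y_2$, one has
\[
F(x_1,y_1)<\theta F(x_2,y_2).
\]
Indeed, if $\theta x_2$ or $\theta y_2$ exceeds $1$, so does the right side.
Otherwise $F(x_1,y_1)\le F(\theta x_2,\theta y_2)<\theta F(x_2,y_2)$. Since
$Q(V)=\int[F(V(us),V(\ub s))-V(s)]\,d\nu$, it follows that
$Q(V_1)<\theta Q(V_2)$ at $s_0$. This contradicts (\ref{stat}).

Now let $q\ge p$. Insert (\ref{tail}) into
$V(s)=\int_0^\infty G(x^{1/q}/s)e^{-x}dx$ to obtain
\begin{equation}
V(s)\sim Cs^p\ln(1/s),\qquad s\to0 .
\label{edge}
\end{equation}
For $q>p$ this follows by dominated convergence. For $q=p$ the logarithm comes
from $\int_{s^p}^1dx/x$. Given two limit points, we can rescale one of them so
that the constants in (\ref{edge}) agree. By the claim, they then have the
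same distribution. The condition $\av{Y^{2/3}}=1$ forces the scale factor to
be $1$. Hence $Y_t$ converges in distribution for $q\ge p$ as well.

Moreover, (\ref{up}) says that $V_t(s)\le s^p(\lambda e^{\gamma t})^{-p}$.
This is compatible with (\ref{edge}) only if
\begin{equation}
\lambda(t)e^{\gamma t}\to0\qquad(q\ge p).
\label{zero}
\end{equation}

\subsection{Density and typical value}

Let $\omega(x)=qx^qe^{-x^q}$. Then $DV(s)=\av{\omega(sY)}$ and
$V(s)=\int\omega(sy)G(y)\,dy/y$, and the second formula holds equally for
$X_u$. Insert these into (\ref{stat}). By uniqueness of Laplace transforms,
and since $\gamma\ne0$, the variable $Y$ has a density $\varphi$, given by
\begin{equation}
\gamma\,y\varphi(y)=2\int_0^{1/2}[G(y)-G_u(y)]\,d\nu .
\label{dens}
\end{equation}
Fubini's theorem applies because the integrand is the difference of the
nonnegative functions $G(y)-G(y/\ub)$ and $G_u(y)-G(y/\ub)$. Their transforms
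are the two terms in (\ref{half}).

The median of $Y$ is unique. Otherwise $G=1/2$ on an interval, and
(\ref{dens}) vanishes at two points $y_1<y_2$ of that interval. Subtraction
gives $\int_0^1\Prob(y_1<X_u\le y_2)\,d\nu=0$. But with probability $1/4$ we
have $Y'\le y_1$ and $Y''>y_2$. On this event $X_u$, which runs continuously
from $Y''$ to $Y'$, lies in $(y_1,y_2)$ for an interval of values of $u$. This
is a contradiction.

It follows that the medians of $Y_t$ converge. So does $\av{\ln Y_t}$, since
$\ln Y_t$ is uniformly integrable by (\ref{tight}) and (\ref{small}). With
either definition, $P_q^{\rm typ}/\lambda^q$ therefore tends to a positive
constant. This proves (i). Part (ii) follows from the choice of $\lambda$ for
$q<p$, and from (\ref{tight}) and (\ref{zero}) for $q\ge p$.

It remains to pass from the tail (\ref{tail}) to the density, for $q>1$. Put
$j(y)=y\varphi(y)$. Since $G_u(y)\ge G(y/\ub)$, Eq.~(\ref{dens}) implies
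\[
j(y)\le C\int_0^{\ln2}j(ye^x)\,x^{-1/2}dx .
\]
Insert this inequality into itself. The convolution of $x^{-1/2}$ with itself
is bounded, so $j\le CG$. Next, $X_u\le uY'+Y''$, so that for $u\le1/2$
\[
G(y/\ub)\le G_u(y)\le G(u^{-1/3}y)+G\big((1-u^{2/3})y\big).
\]
Using $j\le CG$, Eq.~(\ref{tail}) and $z_*>2$, we conclude that
$|G(y)-G_u(y)|\le Cu^{2/3}G(y)$ for all large $y$, uniformly in $u\le1/2$.

If two independent positive variables have regularly varying tails of the same
index, the tail of their sum is asymptotic to the sum of their tails
\cite{Fel}. Applied to $(uY')^q$ and $(\ub Y'')^q$, this gives
$G_u(y)/G(y)\to u^{z_*}+\ub^{z_*}$ for fixed $u$. Dominated convergence in
(\ref{dens}) now yields
\[
\frac{y\varphi(y)}{G(y)}\longrightarrow\frac{T(z_*)}{\gamma}=z_* .
\]
The limit in (i) is a constant multiple of $Y^q$, so (iii) follows from
(\ref{tail}). The theorem is proved. $\square$

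\subsection{The case $q=2$}

For the usual IPR the limit can be written down, which provides a check. The
function $V=1-(1+\sqrt2s)e^{-\sqrt2s}$ is known from the inelastic Maxwell gas
\cite{BMP}. Since $\int u\ub\,d\nu=1/2$, it satisfies
$Q(V)=-s^2e^{-\sqrt2s}=-\frac12DV$. This is (\ref{stat}), because $c(2)=1/2$.
It is the profile of a variable whose square has the density
\begin{equation}
(2\pi)^{-1/2}z^{-5/2}e^{-1/(2z)} .
\label{q2}
\end{equation}
As $V\sim s^2$ at the origin, Eq.~(\ref{low}) and Sec.~\ref{uniq} identify
(\ref{q2}) as the limiting density of $P_2/\av{P_2}$. Its tail has the index
$x_2=3/2$ found in Ref.~\cite{ME}.

\section{Conclusions}
\label{s4}

For the kinetic equation (\ref{kin}) with $q>1/2$, $q\ne1$, we have
established the following.
\begin{enumerate}
\item The distribution of $P_q/P_q^{\rm typ}$ converges below, at and above
$q_c$, for both definitions of the typical value.
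\item The typical exponent equals the average one up to $q_c$ and is linear
beyond it.
\item For $q>1$ the limiting density has a power-law tail whose index obeys
(\ref{rel}). For $q>q_c$ the tail carries a logarithm.
\end{enumerate}

The proof for $q\ge q_c$ is short because Lemma~\ref{ent} tolerates an error
$e^{o(t)}$ in the typical value. For the same reason it does not identify the
power of $\ln r$ in $P_q^{\rm typ}$. That finer information is not part of the
statement of Ref.~\cite{ME}, and is what the methods of
Refs.~\cite{AS,Mad,BBM,BKM} are designed to give. Deriving the kinetic equation
rigorously from the matrix ensemble is a separate problem, which we have not
addressed.

\end{document}
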